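# Confidence sets for KDE persistent homology in any dimension: the optimal cost for Epanechnikov-type kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for the persistence diagram of a kernel-smoothed density are usually computed on a grid, at a cost exponential in the dimension $d$. We determine the best trade-off between radius and cost, in the worst case over dimensions and distributions. We treat radial kernels with a regular convex profile that vanish to order $s\ge1$ at the edge of their support. The Epanechnikov, biweight and triweight kernels have $s=1,2,3$. With the kernel scaled to height one, a randomized algorithm approximates the diagram within $\epsilon$, in all homological degrees, in time $d\exp(O(\epsilon^{-1/s}))$. The diagram can have $\exp(\Omega(\epsilon^{-1/s}))$ points of persistence above $\epsilon$. Hence, among procedures that use $n$ observations and return at most $T$ points, the optimal confidence radius has order $n^{-1/2}+(\log T)^{-s}$. For the kernels $(1-|x|^2)_+^s$ with rational $s\ge1$, and under the randomized Gap Exponential Time Hypothesis, $(\log n)^{-s}$ is also the optimal rate among all polynomial-time procedures.

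## 1 Introduction

The regions where a density is high describe the shape of a distribution. Their connected components are clusters, and their higher homology records loops and voids. A persistence diagram follows these features through all levels at once. A confidence set for the diagram tells which of them cannot be attributed to sampling noise. The usual target is the diagram of $p_h$, the mean of the kernel density estimator (KDE) at bandwidth $h$.

Two constructions are available. Fasy et al. [2014] evaluate the KDE on a grid and obtain a radius of order $n^{-1/2}$ at fixed $h$. Shin et al. [2017], following Bobrowski et al. [2017], filter a complex on the sample by the values of the KDE, with the aim of reaching higher dimensions.

Each has a cost. The grid grows exponentially with $d$. The radius of Shin et al. includes the oscillation of the KDE over balls of radius at least $h$, so it does not tend to zero at fixed $h$. Guarantees for smaller balls [Chazal et al., 2011; Oudot and Waas, 2026] need a sample that is dense at that scale, which again brings in an exponential dependence on dimension.

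Less is known when the dimension is unrestricted. For the Gaussian kernel, Phillips et al. [2015] give constant-factor approximations of the kernel distance, and Carlsson and Carlsson [2023] express the level sets as unions of infinitely many balls. There are approximation schemes for the highest value of a KDE [Shenmaier, 2019; Lee et al., 2019; Luo et al., 2023], which is one coordinate of one point of the diagram. Luo et al. prove that finding it is NP-hard for the box kernel and ask for hardness results for smoother kernels.

This paper determines how small a confidence set can be if its guarantee is to hold in every dimension and its cost is limited. For the compactly supported kernels of Assumption 1, the answer depends only on the order $s$ at which the kernel vanishes at the edge of its support.

- Accuracy $\epsilon$ is attainable for the whole diagram in time $d\exp(O(\epsilon^{-1/s}))$ (Theorem 3).
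- The largest possible number of features of persistence above $\epsilon$ is $\exp(\Theta(\epsilon^{-1/s}))$ (Theorem 4).
- The optimal worst-case radius for procedures returning at most $T$ points has order $n^{-1/2}+(\log T)^{-s}$ (Theorem 5). The lower bound is unconditional and covers every method based on a complex with at most $T$ cells.
- For the kernels $(1-|x|^2)_+^s$ with rational $s\ge1$, Gap-ETH rules out radius $o((\log n)^{-s})$ for every polynomial-time method (Theorem 6).

Thus dimension costs nothing statistically for this target, while the computational cost is large. To our knowledge, these are the first matching dimension-free bounds for the persistent homology of a compactly supported KDE.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B(x,r)$ for the open ball, and $t_+=\max(t,0)$. Homology has coefficients in $\mathbb Z_2$. Constants $c,C>0$ may change between occurrences. They may depend on the kernel profile and the confidence level, but never on $n$, $d$, $h$ or the distribution.

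## 2 Background

### 2.1 Persistent homology

Let $f:\mathbb R^d\to[0,1]$ be continuous with compact support, and let $D_L=\{f>L\}$. We use the groups $H_*(D_L)$ for $L>0$ and the zero group for $L\le0$, so the oldest component dies at level $0$. The resulting diagram, in all degrees, is denoted $\mathrm{Dgm}(f)$. Closed level sets give the same diagram. Points are counted with multiplicity. The *persistence* of a point is its birth level minus its death level, and the largest persistence equals $\max f$.

**Definition 1.** The *bottleneck distance* $d_B$ between two diagrams is the infimum of those $\delta$ for which they can be matched, degree by degree, with no point moving more than $\delta$ in the maximum norm. Points may be matched to the diagonal.

### 2.2 Stability

**Theorem 1** [Chazal et al., 2016]. *For two such functions, $d_B(\mathrm{Dgm}(f),\mathrm{Dgm}(g))\le\|f-g\|_\infty$.*

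Appendix A gives the algebraic version and the other published results that we use.

### 2.3 Computation

Running times count real arithmetic operations, evaluations of the kernel profile and random draws. Our hardness theorem is a reduction. It holds in this model or for Turing machines, provided the hypothesis is made for the same model.

**Definition 2** [Dinur, 2016; Manurangsi and Raghavendra, 2017]. The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) asserts that the following holds for some $c_0,\gamma_0>0$. No randomized algorithm with running time $O(2^{c_0m})$ and error probability at most $1/3$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma_0m$ clauses.

## 3 Definitions and statistical model

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$, and let $P_n$ be their empirical measure. We assume nothing about $P$.

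**Assumption 1.** *The kernel is $K(x)=K(0)\,\psi(1-|x|^2)$, where the profile $\psi$ does not depend on $d$ and:*

1. *$\psi$ is convex on $(-\infty,1]$ and vanishes on $(-\infty,0]$;*
2. *$\psi(t)=t^s\chi(t)$ on $[0,1]$, where $s\ge1$, $\chi\in C^2[0,1]$ is positive, and $\chi(1)=1$.*

Put $\Lambda=\psi'(1)\ge1$. Our target is $\mathrm{Dgm}(f_P)$, where

$$f_P(x)=\int\psi\Big(1-\frac{|x-y|^2}{h^2}\Big)\,dP(y)=\frac{h^d}{K(0)}\,p_h(x).$$

Levels and radii are therefore measured in units of $K(0)/h^d$, the largest value that $p_h$ can take. In these units the KDE is $f_{P_n}$. Rescaling space does not change the diagram, so we take $h=1$.

**Definition 3.** Fix $\alpha\in(0,1/3]$. A *procedure* is a possibly randomized rule that maps the sample to a diagram $\widehat{\mathcal D}$. It *has radius* $c_n$ if, for every $d$ and every $P$ on $\mathbb R^d$,

$$\mathbb P\big(d_B(\widehat{\mathcal D},\mathrm{Dgm}(f_P))\le c_n\big)\ge1-\alpha .$$

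The bottleneck ball of radius $c_n$ about $\widehat{\mathcal D}$ is then a finite-sample confidence set.

## 4 Confidence sets under a computational budget

We first bound the sampling error, then give the algorithm, and then show that its cost is optimal. Assumption 1 is in force throughout. Proofs are in Appendix B.

The sampling error does not depend on the dimension.

**Lemma 2.** *With probability at least $1-\alpha$,*
$$\|f_{P_n}-f_P\|_\infty\le\frac{4e\Lambda+\sqrt{\log(1/\alpha)/2}}{\sqrt n}.$$

It remains to compute the diagram of $f=f_{P_n}$. Extend $\psi$ linearly with slope $\Lambda$ on $[1,\infty)$, and let $\psi^*(w)=\max_{0\le t\le1}(wt-\psi(t))$. This function is convex, nonnegative and 1-Lipschitz, and

$$\psi(t)=\max_{0\le w\le\Lambda}\,(wt-\psi^*(w))\qquad(t\in\mathbb R).\tag{1}$$

For weights $\omega$ in the convex set $\Omega=[0,\Lambda]^n\setminus\{0\}$, define

$$g_\omega(x)=\frac1n\sum_{i=1}^n\Big[\omega_i(1-|x-X_i|^2)-\psi^*(\omega_i)\Big]=A_\omega-W_\omega|x-\mu_\omega|^2.\tag{2}$$

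Here $W_\omega=\frac1n\sum_i\omega_i$, $\mu_\omega=\sum_i\omega_iX_i/\sum_i\omega_i$ and $A_\omega=g_\omega(\mu_\omega)$. For $L>0$ and $0<\theta\le1$, put

$$r_\omega(L)=\sqrt{(A_\omega-L)_+/W_\omega},\qquad D_L^\theta=\bigcup_{\omega\in\Omega}\mathcal B\big(\mu_\omega,\theta r_\omega(L)\big).$$

By (1), $D_L^1=\{f>L\}$. The algorithm rests on three facts.

1. Shrinking all the balls by a common factor $\theta$ preserves the homotopy type. We can therefore afford errors proportional to the radii.
2. At that precision, $\exp(O(\epsilon^{-1/s}))$ balls suffice. They are found by repeating a short random walk that alternates Gaussian perturbations with a regularized mean-shift step.
3. A random projection moves these balls to dimension $O(\epsilon^{-1/s})$, where they can be replaced by dyadic cubes.

The second fact is the main point. The profile is uniformly within $O(J^{-s})$ of a concave function of $e^{Jt}$. As a result, the walk behaves at accuracy $J^{-s}$ as if the dimension were $J$.

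**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a randomized algorithm with the following properties, for all $d$ and $P$. It draws at most $C\epsilon^{-2}$ points from $P$, runs in time $d\exp(C\epsilon^{-1/s})$, and returns a diagram $\widehat{\mathcal D}$ with at most $\exp(C\epsilon^{-1/s})$ points. With probability at least $1-\alpha$,*
$$d_B(\widehat{\mathcal D},\mathrm{Dgm}(f_P))\le\epsilon .$$

Taking $P$ to be an empirical measure gives an approximation scheme for the diagram of any given KDE.

Several ingredients have predecessors. Representation (2) and the first fact adapt the convex duality that Carlsson and Carlsson [2023] use for the Gaussian kernel. Computing the image between two nested complexes follows Chazal et al. [2011]. Random projections and cubical approximations of unions of balls appear in Sheehy [2014] and Choudhary et al. [2019]. Bounding the loss of a perturbed maximizer by a Gaussian supremum is familiar from least squares [Chatterjee, 2014].

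The cost in Theorem 3 matches the size of the answer, up to the constant in the exponent.

**Theorem 4.** *Let $\mathcal N(\epsilon)$ be the supremum, over all $d$ and $P$, of the number of points of $\mathrm{Dgm}(f_P)$ with persistence above $\epsilon$. For all sufficiently small $\epsilon$,*
$$\exp(c\epsilon^{-1/s})\le\mathcal N(\epsilon)\le\exp(C\epsilon^{-1/s}).$$
*The lower bound is attained with at most $C\epsilon^{-1/s}$ atoms in dimension $d\le C\epsilon^{-1/s}$. The points counted have degree $0$ if $s\le2$, and degree $d-1$ if $s>2$.*

Together these results give the optimal radius.

**Theorem 5.** *Let $n\ge1$ and $T\ge2$.*

*(a) Some procedure runs in time $O(dT)$, returns at most $T$ points, and has radius $C\big(n^{-1/2}+(\log T)^{-s}\big)$.*

*(b) Every procedure that returns at most $T$ points has radius at least $c\big(n^{-1/2}+(\log T)^{-s}\big)$. This holds even if it need only be valid for $d\le C\log T$.*

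A filtered complex with $T$ cells has at most $T$ points in its diagram, and so does the image of its homology in a larger complex. Part (b) therefore applies to all such constructions. A procedure might try to evade it by writing multiplicities in binary. The next theorem covers that possibility.

**Theorem 6.** *Let $\psi(t)=t_+^s$ with rational $s\ge1$. Suppose a procedure has radius $c_n$ and runs in time polynomial in $n$ and $d$. It may write multiplicities in binary.*

*(a) Under Gap-ETH, $c_n$ is not $o((\log n)^{-s})$.*

*(b) Unless 3-SAT has a randomized polynomial-time algorithm, $c_n$ is not $O(n^{-\delta})$ for any $\delta>0$.*

*If $s\le2$, both statements already hold for confidence intervals for $\max f_P$.*

**Remark 7.** The hard distributions are discrete. Spreading each atom uniformly over a sufficiently small ball changes $f_P$ by arbitrarily little. So the lower bounds also hold for the bounded, compactly supported, tame densities considered by Shin et al. [2017].

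## 5 Examples

The table applies Theorem 5 to standard kernels. The third column gives the optimal radius when the number of points is polynomial in $n$. The fourth gives the number of points that is necessary and sufficient, in the worst case, for a radius of order $n^{-1/2}$.

| Kernel on the unit ball | $s$ | Radius at polynomial size | Size for root-$n$ radius |
|---|---|---|---|
| Epanechnikov, $1-\lvert x\rvert^2$ | 1 | $(\log n)^{-1}$ | $\exp\Theta(n^{1/2})$ |
| Cosine, $\cos(\pi\lvert x\rvert/2)$ | 1 | $(\log n)^{-1}$ | $\exp\Theta(n^{1/2})$ |
| Biweight, $(1-\lvert x\rvert^2)^2$ | 2 | $(\log n)^{-2}$ | $\exp\Theta(n^{1/4})$ |
| Triweight, $(1-\lvert x\rvert^2)^3$ | 3 | $(\log n)^{-3}$ | $\exp\Theta(n^{1/6})$ |

All four kernels have the same statistical rate, but their computational rates differ.

Now consider any Čech or Rips filtration whose vertices are the sample points, with arbitrary radii and filtration values. Its degree-zero diagram has at most $n$ points. For $s\le2$, Theorem 4 shows that its worst-case radius is at least $c(\log n)^{-s}$, already in dimension $O(\log n)$. No tuning or sharper analysis of such a filtration can give a polynomial rate uniformly in $d$.

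## 6 Conclusions

For the kernels of Assumption 1, there are consistent polynomial-time confidence sets in every dimension, with radius of order $(\log n)^{-s}$. This rate is optimal among diagrams of polynomial size. For truncated power kernels with rational exponent, Gap-ETH makes it optimal among all polynomial-time procedures.

These are worst-case statements, and the constants in our algorithm are too large for practical use. Two questions remain open. For $s>2$, our lower bounds use homology of growing degree, and we do not know the optimal exponent in a fixed degree. Our algorithm also needs a convex profile, which excludes the tricube kernel, for example.

## A Stability for persistence modules and other tools

A persistence module $\mathcal F$ consists of vector spaces $\mathcal F_L$ and compatible *structure maps* $\mathcal F_L\to\mathcal F_{L'}$ for $L\ge L'$. It is *q-tame* if these maps have finite rank whenever $L>L'$. The modules of Section 2.1 are q-tame, because $D_L\subset D_{L'}$ factors through a finite union of cubes when $L>L'>0$.

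Two modules are *$\delta$-interleaved* if there are maps $\mathcal F_L\to\mathcal G_{L-\delta}$ and $\mathcal G_L\to\mathcal F_{L-\delta}$ that commute with the structure maps and whose two compositions are structure maps.

**(A1) Stability** [Chazal et al., 2016]. The diagrams of $\delta$-interleaved q-tame modules are within bottleneck distance $\delta$.

**(A2) Random projection** [Johnson and Lindenstrauss, 1984]. Given $N$ points, a suitably scaled Gaussian matrix $\Pi$ with $O(\log(N/\alpha))$ rows satisfies $|x-y|\le|\Pi x-\Pi y|\le2|x-y|$ for all pairs, with probability at least $1-\alpha$.

**(A3) Extension** [Kirszbraun, 1934]. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

**(A4) Expander codes** [Sipser and Spielman, 1996]. There are $k\ge3$ and $\kappa>0$ with the following property. For every large even $N$ there are $N/2$ parity checks on $N$ bits, each involving $k$ bits, such that a word at Hamming distance $w\le\kappa N$ from a codeword violates at least $w$ checks.

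**(A5) PCP theorem** [Arora et al., 1998]. For some $\gamma_0>0$, the distinguishing problem of Definition 2 is NP-hard.

## B Proofs

### B.1 Sampling error

*Proof of Lemma 2.* Write $\psi(1-|x-y|^2)=\phi(e^{-|x-y|^2})$, where $\phi(v)=\psi(1+\log v)$. The function $\phi$ is $e\Lambda$-Lipschitz on $[0,1]$ and $\phi(0)=0$. Also $e^{-|x-y|^2}=\langle\Phi(x),\Phi(y)\rangle$ for unit vectors $\Phi(x)$ in a Hilbert space.

Let $\varepsilon_i$ be independent random signs. Symmetrization costs a factor 2. The contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12] removes $\phi$ at the cost of twice its Lipschitz constant. Hence

$$\mathbb E\|f_{P_n}-f_P\|_\infty\le\frac{4e\Lambda}{n}\,\mathbb E\Big\|\sum_i\varepsilon_i\Phi(X_i)\Big\|\le\frac{4e\Lambda}{\sqrt n}.$$

Changing one observation changes the supremum by at most $1/n$. The bounded differences inequality completes the proof. □

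### B.2 The algorithm

We take $\epsilon\le1/3$ and aim for error $3\epsilon$, which suffices. Choose $n=O(\epsilon^{-2})$ so that $f=f_{P_n}$ is uniformly within $\epsilon$ of $f_P$ with probability at least $1-\alpha/4$.

Join sample points at distance at most 2. Different components of this graph contribute summands of $f$ with disjoint supports. We may translate the components, keeping those supports disjoint, without changing the diagram. So we assume that the sample has diameter at most $10n^2$.

For $\lambda\ge1$ define

$$g^\lambda_\omega(x)=A_\omega-\lambda W_\omega|x-\mu_\omega|^2=g_\omega(x)-(\lambda-1)\frac{\big|\frac1n\sum_i\omega_i(X_i-x)\big|^2}{W_\omega}.$$

This is concave in $\omega$, because $g_\omega(x)$ is concave in $\omega$ and $(v,W)\mapsto|v|^2/W$ is convex. Since $\psi^*\ge0$,

$$S_\omega(x):=\frac1n\sum_i\omega_i|x-X_i|^2\le W_\omega-g_\omega(x).\tag{3}$$

In particular $A_\omega\le W_\omega\le\Lambda$ and $r_\omega(L)\le1$.

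**Lemma 8.** *For $L>0$ and $0<\theta\le1$, the inclusion $D_L^\theta\subset D_L^1$ is a homotopy equivalence.*

*Proof.* Let $E^\theta=\{(x,\omega):g_\omega^{1/\theta^2}(x)>L\}$, an open subset of $\mathbb R^d\times\Omega$. Moving $x$ linearly to $\mu_\omega$ deformation retracts $E^\theta$ onto $\{(\mu_\omega,\omega):A_\omega>L\}$. This set does not depend on $\theta$, so $E^\theta\subset E^1$ is a homotopy equivalence.

The projection $E^\theta\to D_L^\theta$ has convex fibres and has a constant section near each point. A partition of unity gives a global section, and $E^\theta$ deformation retracts onto it along the fibres. So the projections are homotopy equivalences. They commute with the inclusions, which proves the lemma. □

**Lemma 9.** *There is a constant $J_0$ such that, for $J\ge J_0$, $t\in\mathbb R$, $v\ge0$ and $Z\sim N(0,v)$,*
$$\mathbb E\,\psi(t+Z-Jv/2)\le\psi(t)+CJ^{-s}.$$

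*Proof.* Convexity gives $t\psi'(t)\ge\psi(t)\ge ct^s$ on $(0,1]$. By Assumption 1 we can therefore choose $J_0$ with $t\psi''\le J_0\psi'$ and $t\psi'\le J_0\psi$ there.

Put $\tau=J_0/J\le1$. Let $\tilde\psi=\psi$ on $[\tau,\infty)$, and let

$$\tilde\psi(t)=\psi(\tau)-\frac{\psi'(\tau)}J\big(1-e^{J(t-\tau)}\big)\qquad(t\le\tau).$$

Below $\tau$ both functions take values in $[0,\psi(\tau)]$. Thus $\|\tilde\psi-\psi\|_\infty\le\psi(\tau)\le CJ^{-s}$.

The function $e^{-Jt}\tilde\psi'(t)$ is continuous and nonincreasing, so $\tilde\psi$ is a concave function of $e^{Jt}$. Since $\mathbb Ee^{J(Z-Jv/2)}=1$, Jensen's inequality gives $\mathbb E\tilde\psi(t+Z-Jv/2)\le\tilde\psi(t)$. □

Fix $\lambda_0=64^2$ and $\lambda=\lambda_0+4$. For $0<W\le\Lambda$, let $\Omega_W=\{\omega\in\Omega:W_\omega=W\}$. This set is compact and convex, and $\mu_\omega$ is linear on it.

A *step from $z$ at scale* $\delta\in(0,1]$ is the following operation, where $c_1>0$ is a constant chosen below.

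1. Put $\gamma=W\delta^2$ and $\sigma=c_1\delta\gamma^{1/(2s)}$, and draw $G\sim N(0,I_d)$.
2. With a deterministic solver, return $\omega'\in\Omega_W$ that maximizes $g^\lambda_\omega(z+\sigma G)$ up to additive error $\gamma/12$.

**Lemma 10.** *Suppose $|z-\xi|\le\delta$ and $\max_{\Omega_W}g_\omega^\lambda(\xi)\ge0$. With probability at least $\frac14\exp(-c_1^{-2}\gamma^{-1/s})$, the step returns $\omega'$ with*
$$g^\lambda_{\omega'}(\xi)\ge\max_{\omega\in\Omega_W}g^\lambda_\omega(\xi)-\gamma .\tag{4}$$

*Proof.* (Step 1) Let $\omega^*$ attain the maximum, put $\mu^*=\mu_{\omega^*}$, and define the loss $\ell(\omega)=g^\lambda_{\omega^*}(\xi)-g^\lambda_\omega(\xi)$. Let $x=\mu^*+\lambda(\xi-\mu^*)$. Expanding the squares gives

$$\ell(\omega)=g_{\omega^*}(x)-g_\omega(x)+(\lambda-1)W|\mu_\omega-\mu^*|^2\qquad(\omega\in\Omega_W).\tag{5}$$

The last term vanishes to second order at $\omega^*$, and $g_\omega(x)$ is concave in $\omega$. Since $\ell\ge0$, it follows that $\omega^*$ also maximizes $g_\omega(x)$ on $\Omega_W$. With $t_i=1-|x-X_i|^2$, the minimax theorem and (1) give

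$$g_{\omega^*}(x)=\inf_{\rho\in\mathbb R}\Big\{\rho W+\frac1n\sum_i\psi(t_i-\rho)\Big\}.\tag{6}$$

By hypothesis, $\lambda W|\xi-\mu^*|^2\le A_{\omega^*}\le W$. Hence

$$g_{\omega^*}(x)=A_{\omega^*}-\lambda^2W|\xi-\mu^*|^2\ge-(\lambda-1)W.$$

Combining this with (3) and (5),

$$S_\omega(x)\le\lambda W+\ell(\omega).\tag{7}$$

(Step 2) Let $\beta>0$ and $J\ge J_0$ satisfy $J\beta^2\le2$. The variable $Z_i=\beta\langle G,X_i-x\rangle$ has variance $v_i=\beta^2|X_i-x|^2$. By (1), for every $\omega\in\Omega_W$ and $\rho\in\mathbb R$,

$$g_\omega(x)+\beta W\langle G,\mu_\omega-x\rangle-\tfrac12J\beta^2S_\omega(x)\le\rho W+\frac1n\sum_i\psi(t_i-\rho+Z_i-Jv_i/2).$$

Take the supremum over $\omega$, then expectations, then the infimum over $\rho$. By Lemma 9 and (6), the right side becomes at most $g_{\omega^*}(x)+CJ^{-s}$. Now use (5), (7) and $\mathbb E\langle G,\mu^*-x\rangle=0$ to obtain

$$\mathbb E\sup_{\omega\in\Omega_W}\big\{\beta W\langle G,\mu_\omega-\mu^*\rangle-2\ell(\omega)\big\}\le CJ^{-s}+\tfrac12\lambda J\beta^2W.\tag{8}$$

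(Step 3) Suppose first that $z=\xi$. Comparing the returned $\omega'$ with $\omega^*$ gives

$$\ell(\omega')\le2\lambda\sigma W\langle G,\mu_{\omega'}-\mu^*\rangle+\gamma/12.$$

Multiply by 3, subtract $2\ell(\omega')$, and apply (8) with $\beta=6\lambda\sigma$. This yields

$$\mathbb E\ell(\omega')\le CJ^{-s}+18\lambda^3J\sigma^2W+\gamma/4.$$

Take $J=C_1\gamma^{-1/s}$, with $C_1$ so large that $CJ^{-s}\le\gamma/8$ and $J\ge J_0$. This is possible because $\gamma\le\Lambda$. Then $J\sigma^2=C_1c_1^2\delta^2$. Choose $c_1$ with $18\lambda^3C_1c_1^2\le1/8$, which also ensures $J\beta^2\le2$. We get $\mathbb E\ell(\omega')\le\gamma/2$, so (4) holds with probability at least $1/2$.

(Step 4) For general $z$, let $\mathcal A$ be the set of solver inputs that lead to (4), and let $\mathbb P_y=N(y,\sigma^2I_d)$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le\mathbb P_\xi(\mathcal A)^2\le\mathbb P_z(\mathcal A)\int\Big(\frac{d\mathbb P_\xi}{d\mathbb P_z}\Big)^2d\mathbb P_z=\mathbb P_z(\mathcal A)\,e^{|z-\xi|^2/\sigma^2}.$$

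Finally, $\delta^2/\sigma^2=c_1^{-2}\gamma^{-1/s}$. □

**Lemma 11.** *Using at most $\exp(C\epsilon^{-1/s})$ steps, one can produce a set $\Omega_0\subset\Omega$ of at most that size with the following property, with probability at least $1-\alpha/4$. For every $\omega\in\Omega$ with $A_\omega>2\epsilon$, some $\omega'\in\Omega_0$ satisfies*
$$W_{\omega'}\le W_\omega,\qquad g^{\lambda_0}_{\omega'}(\mu_\omega)\ge A_\omega-\epsilon.\tag{9}$$

*Proof.* A *walk of mass* $W\in[\epsilon,\Lambda]$ starts at a uniformly chosen sample point $z_0$. For $j=0,1,\dots$, it takes a step from $z_j$ at scale $2^{-j}$, records the returned weights $\omega^j$, and moves to $z_{j+1}=\mu_{\omega^j}$. It stops after the first $j$ with $\gamma_j=4^{-j}W\le\epsilon/2$. Thus every $\gamma_j$ used is at least $\epsilon/8$.

Fix $\tilde\omega\in\Omega_W$ with $A_{\tilde\omega}>0$, and put $\xi=\mu_{\tilde\omega}$. Say that the walk *succeeds* if it records some $\omega'$ with

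$$g^{\lambda_0}_{\omega'}(\xi)\ge A_{\tilde\omega}-\epsilon/2.\tag{10}$$

Since $f(\xi)>0$, we have $|z_0-\xi|\le1$ with probability at least $1/n$. Suppose that $|z_j-\xi|\le2^{-j}$ and that step $j$ satisfies (4). Since $g^\lambda_{\tilde\omega}(\xi)=A_{\tilde\omega}$ and $\lambda=\lambda_0+4$,

$$g^{\lambda_0}_{\omega^j}(\xi)\ge A_{\tilde\omega}-\gamma_j+4W|z_{j+1}-\xi|^2.$$

If $|z_{j+1}-\xi|\ge2^{-j-1}$, or if this is the last step, the walk succeeds. Otherwise Lemma 10 applies at the next step. The probability of success is therefore at least

$$\frac1n\prod_j\tfrac14\exp(-c_1^{-2}\gamma_j^{-1/s})\ge\exp(-C\epsilon^{-1/s})=:p,$$

because the numbers $\gamma_j^{-1/s}$ grow geometrically.

To treat all $\omega$ at once, round each coordinate down to a multiple of $\eta$, obtaining $\tilde\omega$. On $\{W_\omega\ge\epsilon\}$, the maps $\omega\mapsto A_\omega$ and $\omega\mapsto\mu_\omega$ have Lipschitz constants polynomial in $1/\epsilon$, by the diameter bound. The same holds for $g^{\lambda_0}_{\omega'}$ on the convex hull of the sample. Hence we can take $\eta=\epsilon^C$ so that, whenever $A_\omega>2\epsilon$:

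- $\epsilon\le A_{\tilde\omega}\le W_{\tilde\omega}\le W_\omega$;
- any $\omega'$ of mass $W_{\tilde\omega}$ that satisfies (10) also satisfies (9).

There are at most $(1+\Lambda/\eta)^n$ rounded vectors, and their masses are multiples of $\eta/n$. For each such mass in $[\epsilon,\Lambda]$, run $\lceil p^{-1}\log(4(1+\Lambda/\eta)^n/\alpha)\rceil$ independent walks. Let $\Omega_0$ contain everything recorded. A union bound completes the proof. □

*Proof of Theorem 3.* (Step 1: a finite family of balls.) Assume the conclusion of Lemma 11. For $\omega\in\Omega_0$, let $\bar r_\omega(L)=r_\omega(L)$ if $A_\omega\ge L+\epsilon$, and let $\bar r_\omega(L)=0$ otherwise. The nonzero values lie in $[\sqrt{\epsilon/\Lambda},1]$.

If $A_\omega>L>2\epsilon$ and $\omega'$ satisfies (9), then $A_{\omega'}>L-\epsilon$ and

$$\bar r_{\omega'}(L-2\epsilon)^2\ge r_\omega(L)^2+64^2|\mu_\omega-\mu_{\omega'}|^2.$$

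Consequently, for $1/64\le\theta\le1$ and $L>2\epsilon$,

$$D_L^\theta\subset\bigcup_{\omega\in\Omega_0}\mathcal B\big(\mu_\omega,2\theta\bar r_\omega(L-2\epsilon)\big).\tag{11}$$

(Step 2: projection and cubes.) Apply (A2) to the centres $\mu_\omega$, $\omega\in\Omega_0$, with failure probability $\alpha/4$. The target dimension is $d'\le C\epsilon^{-1/s}$. By (A3) there are a 2-Lipschitz map $a:\mathbb R^d\to\mathbb R^{d'}$ and a 1-Lipschitz map $b:\mathbb R^{d'}\to\mathbb R^d$ with $a(\mu_\omega)=\Pi\mu_\omega$ and $b(\Pi\mu_\omega)=\mu_\omega$. These two maps are used only in the analysis.

For $\rho>0$, let $\square(y,\rho)$ be the union of the closed dyadic cubes with diameter in $(\rho/2,\rho]$ that meet $\mathcal B(y,\rho)$. Let $\square(y,0)=\emptyset$. This set increases with $\rho$ and lies between $\mathcal B(y,\rho)$ and $\mathcal B(y,2\rho)$. Put

$$Q_L^\theta=\bigcup_{\omega\in\Omega_0}\square\big(\Pi\mu_\omega,\theta\bar r_\omega(L)\big).$$

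The algorithm returns the diagram of the module

$$\mathcal I_L=\operatorname{im}\big(H_*(Q_L^{1/16})\to H_*(Q^{1/2}_{L-2\epsilon})\big)\quad(L>2\epsilon),\qquad\mathcal I_L=0\quad(L\le2\epsilon).$$

(Step 3: accuracy.) For $L>2\epsilon$, (11) and the Lipschitz bounds give maps

$$D^{1/64}_{L+2\epsilon}\xrightarrow{a}Q_L^{1/16}\xrightarrow{b}D_L^{1/8}\xrightarrow{a}Q_{L-2\epsilon}^{1/2}\xrightarrow{b}D^1_{L-2\epsilon}.$$

Each composition of two consecutive arrows is homotopic to the inclusion. Indeed, $ba$ and $ab$ are 2-Lipschitz and fix the centres. Each source point lies in a ball about a centre whose double lies in the target, so the straight-line homotopy stays in the target.

Let $\mathcal F$ be the module of $f$. By Lemma 8, identify every $H_*(D_L^\theta)$ with $\mathcal F_L$. Write $a_1,b_1,a_2,b_2$ for the four maps on homology. They commute with the structure maps. Moreover, $b_1a_1$ and $b_2a_2$ are structure maps of $\mathcal F$, and $\mathcal I_L=\operatorname{im}(a_2b_1)$. Define

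$$\phi=a_2b_1a_1:\mathcal F_{L+2\epsilon}\to\mathcal I_L,\qquad\phi'=b_2:\mathcal I_L\to\mathcal F_{L-2\epsilon},$$

and take both to be zero for $L\le2\epsilon$. Then $\phi'\phi=(b_2a_2)(b_1a_1)$ is a structure map. Also $\phi\phi'a_2b_1=a_2(b_1a_1)(b_2a_2)b_1$, so $\phi\phi'$ is a structure map of $\mathcal I$. Where one of the maps has been set to zero, the target of the composition is zero too. Thus the modules are $2\epsilon$-interleaved. By (A1) and Theorem 1, the total error is at most $3\epsilon$.

(Step 4: size.) Only $O(\log(1/\epsilon))$ generations of cubes occur. For a given $\omega$, the cubes of diameter $\rho$ lie in a ball of radius $3\rho$. Comparing volumes, there are at most $(3\sqrt{2\pi e})^{d'}$ of them.

We put a common cell structure on these cubes. Add their ancestors up to the coarsest generation used, and all children of each proper ancestor. Call the relative interior of a face of any resulting cube an *open face*. Two open faces are disjoint or nested.

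Suppose an open face $F$ properly contains an open face of another cube. That cube has an ancestor in the generation of $F$ which has $F$ as a face, and all children of this ancestor are present. So $F$ is a disjoint union of smaller open faces. By induction, the minimal open faces are the cells of a regular cell complex in which every cube is a subcomplex.

Each cube has $2^{d'}$ children and $3^{d'}$ faces, so there are at most $\exp(C\epsilon^{-1/s})$ cells. Gaussian elimination computes the diagram of $\mathcal I$ in time polynomial in the number of cells, and the diagram has no more points than there are cells.

(Step 5: time.) Each step of a walk requires $d\,\mathrm{poly}(1/\epsilon)$ operations to form inner products, followed by a concave maximization in $n$ variables. The ellipsoid method solves this in time polynomial in $1/\epsilon$ and in the logarithm of the size of the coefficients. The only unbounded coefficients are Gaussian, with variance polynomial in $1/\epsilon$. The expected total time is therefore $d\exp(C\epsilon^{-1/s})$.

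Stop at $4/\alpha$ times this bound and return the empty diagram if unfinished. This adds at most $\alpha/4$ to the failure probability, for a total of at most $\alpha$. □

### B.3 Distributions built from formulas

**A subspace.** Take a CNF formula with $m$ clauses of $k\ge3$ literals each, in variables $v_1,\dots,v_N$ that all occur. Constants in the rest of the appendix may depend on $k$. Put $M=2km$.

Let $V\subset\mathbb R^M$ consist of the vectors $u$ with one block $(l_1,\dots,l_k,v_0,w_1,\dots,w_{k-1})$ per clause, subject to

$$l_1+\dots+l_k=v_0+w_1+\dots+w_{k-1}.\tag{12}$$

Here $v_0,\dots,v_N$ are real numbers shared by all blocks. Each $l_i$ is the appropriate variable or its negative. The $w_i$ are *auxiliary* coordinates, private to the block. A satisfying assignment, with true $=1$, false $=-1$ and $v_0=1$, extends to a vector in $V\cap\{\pm1\}^M$.

Conversely, suppose $v_0\ge0$ and the signs of the variables violate a clause. Then all $l_i\le0$ in its block, and (12) forces $\sum_j\big||u_j|-1\big|\ge2$ over that block. By the Cauchy–Schwarz inequality,

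$$\#\{\text{violated clauses}\}\le\frac k2\sum_{j=1}^M(|u_j|-1)^2.\tag{13}$$

Let $p_j$ be the orthogonal projection of the $j$th basis vector onto $V$. Put $\rho_j=|p_j|=\max_{u\in V\setminus\{0\}}|u_j|/|u|\le1$.

The difference of two auxiliary basis vectors of a block lies in $V$, so $\rho_j\ge2^{-1/2}$ for auxiliary coordinates. Setting every $v_i=1$, with equal auxiliary coordinates within each block, gives a vector of $V$ with entries in $[-2,2]$. Hence $\rho_j\ge\frac12M^{-1/2}$ for all $j$.

**An energy.** Put $(a,b)=(s/2,0)$ if $s\ne2$, and $(a,b)=(3/2,1/2)$ if $s=2$. Define

$$\varphi(t)=(b+t)_+^s+(b-t)_+^s-at^2,\qquad\mathcal E(u)=\frac1M\sum_j|\varphi(u_j)-\varphi(1)|.$$

For $s\ne2$, $\varphi(t)=|t|^s-st^2/2$. For $s=2$, $\varphi(t)$ equals $\frac34-\frac12(|t|-1)^2$ when $|t|\ge\frac12$, and $\frac12+\frac12t^2$ otherwise.

So $\pm1$ are the only global maxima of $\varphi$ if $s\le2$, and the only global minima if $s>2$. They are nondegenerate, and $|\varphi|$ grows like $|t|^{\max(s,2)}$. It follows that

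$$\frac1M\sum_j(|u_j|-1)^2\le C\mathcal E(u),\qquad\frac1M\sum_j(1+|u_j|)^s\le C(1+\mathcal E(u)).\tag{14}$$

Put $\varsigma=-1$ if $s\le2$, and $\varsigma=1$ if $s>2$.

**A distribution.** The ambient space is $V$, so $d=\dim V\le M$. Let $\nu\in(0,1)$ be a small constant, and put $\tau=\nu/M$ and $\zeta_j=\sqrt{1-\tau b/\rho_j}$. Place

- mass $\rho_j^s/M$ at each of the points $\pm\zeta_jp_j/\rho_j$;
- mass $\beta=4a\chi(0)\tau^{s-1}/(\Lambda\nu)$ at the origin.

Divide by the total mass $Z$ to obtain $P$.

Write $x=\tau u/2$ and $\|u\|^2=|u|^2/M$, so that $|x|^2=\tau\nu\|u\|^2/4$. For the atom $y=\pm\zeta_jp_j/\rho_j$,

$$1-|x-y|^2=\frac\tau{\rho_j}\,t_j^\pm,\qquad t_j^\pm=b\pm\zeta_ju_j-\frac{\rho_j\nu\|u\|^2}4.$$

Put $\Delta=\chi(0)\tau^s/Z$ and $L_0=\beta/Z+\Delta\varphi(1)$. Then $f_P(x)=L_0+\Delta F(u)$, where

$$F(u)=\Sigma(u)-a\|u\|^2q(|x|^2)-\varphi(1),\tag{15}$$

$$\Sigma(u)=\frac1M\sum_{j,\pm:\ t_j^\pm>0}\frac{\chi(\tau t_j^\pm/\rho_j)}{\chi(0)}(t_j^\pm)^s,\qquad q(r)=\frac{1-\psi(1-r)}{\Lambda r}\in[0,1].$$

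For fixed $\nu$, the total mass $Z\le2+\beta$ is bounded, so $\Delta\ge cM^{-s}$. Also $L_0/\Delta\to\infty$ as $M\to\infty$, so all levels of $f_P$ used below are positive.

**Lemma 12.** *Fix $R\ge2$ and $e_0\in(0,1]$. If $\nu$ is small enough and $M$ is large enough, then for $u\in V$ with $\|u\|\le R$:*

1. *$|F(u)|\le e_0/8$ if $u\in\{\pm1\}^M$;*
2. *$\varsigma F(u)\ge3e_0/4$ if $\mathcal E(u)\ge e_0$.*

*Proof.* On this ball, $|x|$, $1-\zeta_j$ and $\tau b/\rho_j$ are $O(M^{-1/2})$. The arguments of $\chi$ in $\Sigma$ are at most $\tau b/\rho_j+2|x|$. Hence the ratios involving $\chi$, and $q(|x|^2)$, are all $1+O(M^{-1/2})$. Furthermore,

$$\big|(t_j^\pm)_+^s-(b\pm u_j)_+^s\big|\le C_R(\nu+M^{-1/2})(1+|u_j|)^s.$$

Since $\frac1M\sum_j\varphi(u_j)-\varphi(1)=\varsigma\mathcal E(u)$, (14) and (15) give

$$|F(u)-\varsigma\mathcal E(u)|\le C_R(\nu+M^{-1/2})(1+\mathcal E(u)).$$

Both claims follow once $C_R(\nu+M^{-1/2})\le e_0/8$. □

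### B.4 The number of features and the optimal radius

*Proof of Theorem 4.* By Theorem 3, some diagram with at most $\exp(C\epsilon^{-1/s})$ points is within $\epsilon/3$ of $\mathrm{Dgm}(f_P)$. Points of persistence above $\epsilon$ cannot be matched to the diagonal. This proves the upper bound.

For the lower bound, take the code in (A4) and write each check as $2^{k-1}$ clauses. Then $M=O(N)$. There are at least $2^{N/2}$ codewords $z\in\{\pm1\}^N$, at mutual Hamming distance above $\kappa N$. Extend each to a sign vector $u^z\in V$ with $v_0=1$. Let $U_z$ be the component of $\{\mathcal E<e_0\}$ that contains $u^z$, where $e_0$ is a small constant. By (14), $U_z$ lies in $\{\|u\|\le2\}$.

We claim that these components are distinct. The value $v_0$ occupies $M/(2k)$ coordinates, so by (14) it does not vanish on $U_z$. It is therefore positive there.

Suppose $U_z$ contained $u^{z'}$ for another codeword $z'$. By connectedness, it would contain a point whose variables $v=(v_1,\dots,v_N)$ satisfy $|v-z|=\sqrt{\kappa N}$. For small $e_0$, (14) gives $|v-\operatorname{sign}v|\le\frac12\sqrt{\kappa N}$. The Hamming distance from $\operatorname{sign}v$ to $z$ then lies in $[\kappa N/16,\,9\kappa N/16]$. By (A4), at least $\kappa N/16$ clauses are violated. For small $e_0$ this contradicts (13) and (14), which proves the claim.

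Fix $\nu$ by Lemma 12 with $R=2$. Then $|F(u^z)|\le e_0/8$, while $\varsigma F\ge3e_0/4$ on $\partial U_z$.

If $s\le2$, the points $u^z$ belong to $\{F>-e_0/4\}$ and lie in different components of $\{F>-e_0/2\}$. The induced map on $H_0$ has rank at least $2^{N/2}$.

If $s>2$, take a fine cubical grid in $V$. For each $z$, take the mod 2 boundary of the sum of the cubes that meet $\overline{U_z}$. This $(d-1)$-cycle lies close to $\partial U_z$, hence in $\{F>e_0/2\}$. It encloses $u^z$ and no other $u^{z'}$. None of these points belongs to $\{F>e_0/4\}$, so the cycles are independent in the homology of that set.

In both cases, at least $2^{N/2}$ points have persistence at least $\Delta e_0/4\ge cN^{-s}$. Choose the largest even $N$ with $cN^{-s}>\epsilon$. □

*Proof of Theorem 5.* For (a), apply Theorem 3 with $\epsilon=C(n^{-1/2}+(\log T)^{-s})$ and $C$ large. If $\epsilon\ge1$, return the empty diagram.

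For (b), apply Theorem 4 with $\epsilon=c(\log T)^{-s}$ and $c$ small. It gives a distribution in dimension $O(\log T)$ with more than $T$ points of persistence above $\epsilon$. Every diagram with at most $T$ points is at distance at least $\epsilon/2$ from its diagram.

Next, put masses $\frac12\pm\delta$ on two points of the line at distance 3. The largest persistence is $\frac12+\delta$, so the diagram is at distance at least $\delta/2$ from the one with equal masses. For $\delta=cn^{-1/2}$ with $c$ small, the laws of the two samples are at total variation distance less than $1/3$. A procedure of radius below $\delta/4$ would distinguish them with both error probabilities at most $1/3$, which is impossible. Combining the two bounds proves (b). □

### B.5 Hardness for all algorithms

*Proof of Theorem 6.* Apply Section B.3 to a 3-CNF formula, so that $k=3$, $M=6m$, $\chi=1$ and $\Lambda=s$. Call the formula *far* if every assignment violates at least $\gamma_0m$ clauses. By (13), (14) and the symmetry $u\mapsto-u$, there is a constant $e_0\in(0,1]$ such that far formulas have $\mathcal E\ge e_0$ on all of $V$.

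We show that an error of $o(m^{-s})$ suffices to distinguish satisfiable formulas from far ones. The constants are chosen in this order: first $R$, depending only on $s$; then $\nu$ small; then $m$ large.

(Step 1: $s\le2$.) The function $f_P$ vanishes for $|x|\ge2$, so let $r=|x|\le2$.

If $s<2$, then $\Sigma(u)\le\|u\|^s$ and $q(r^2)\ge1/(4s)$. Hence $F(u)\le\|u\|^s-\|u\|^2/8$.

If $s=2$, we use $|x_j|\le\rho_jr$, which gives $\rho_j\nu\|u\|^2/4\ge|u_j|r/2$. Therefore

$$\Sigma(u)\le\tfrac12+\|u\|+(1-r/2)^2\|u\|^2.$$

The quantity $\frac32q(r^2)-(1-r/2)^2$ equals $\frac12+r-r^2$ on $[0,1]$, and equals $(3-r^2(2-r)^2)/(4r^2)$ on $[1,2]$. It is always at least $1/8$. Hence $F(u)\le\frac12+\|u\|-\|u\|^2/8$.

In either case, choose $R$ so that $F\le-1$ for $\|u\|\ge R$. By Lemma 12, $\max F\ge-e_0/8$ for a satisfiable formula, and $\max F\le-3e_0/4$ for a far one. Since $\Delta\ge cm^{-s}$, an estimate of $\max f_P$ with error $o(m^{-s})$ distinguishes the two. A diagram at bottleneck distance $o(m^{-s})$ supplies such an estimate through its largest persistence.

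(Step 2: $s>2$.) Here
$$\Sigma(u)=\frac1M\sum_j\big(|u_j|-\rho_j\nu\|u\|^2/4\big)_+^s .$$
Put $\Theta=\nu^{-s}/4$. We establish three facts.

*(i) $F\ge1$ for $R\le\|u\|\le2/\nu$, and $F\ge2\Theta$ for $\|u\|=2/\nu$.*

The $s$th power mean dominates the quadratic mean. So for $\|u\|\le2/\nu$,
$$\Sigma(u)^{1/s}\ge\|u\|-\nu\|u\|^2/4\ge\|u\|/2.$$
Thus $F\ge(\|u\|/2)^s-a\|u\|^2$. This proves (i) for large $R$ and small $\nu$.

*(ii) Every bounded component of $\{F\le\Theta\}$ lies in $\{\|u\|<20/\nu\}$.*

Such a component is compact. Let $u$ be a point of maximal norm in it, and suppose $\|u\|\ge20/\nu$. Call a coordinate *inactive* if $|u_j|<\rho_j\nu\|u\|^2/4$. Auxiliary coordinates have $\rho_j\ge2^{-1/2}$, so at most $32M/(\nu\|u\|)^2\le m/2$ of them fail to be inactive.

Hence there are two blocks whose auxiliary coordinates are all inactive. Each contributes a direction in $V$ supported on those coordinates, and some nonzero combination of the two directions is orthogonal to $u$. A small movement along it increases $\|u\|$ and changes only inactive coordinates. No atom's contribution to $f_P$ increases. We therefore stay in the component, which contradicts maximality.

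*(iii) If $\|u\|\ge2/\nu$ and $F(u)\le1$, then $u$ lies in an unbounded component of $\{F\le\Theta\}$.*

By (ii) we may assume $\|u\|<20/\nu$. Then (15) gives $\Sigma(u)\le1+400a\nu^{-2}$. For $1\le t\le10$ we have $\Sigma(tu)\le t^s\Sigma(u)$. Since $s>2$, for small $\nu$,

$$F(tu)\le10^s(1+400a\nu^{-2})+s\le\Theta .$$

The component therefore contains $10u$, and it is unbounded by (ii).

Suppose the formula is satisfiable. By (i) and Lemma 12, the sphere $\|u\|=2/\nu$ lies in $\{F\ge2\Theta\}$ and encloses a point where $F\le e_0/8$. In the units of $F$, the diagram has a point of degree $d-1$ with birth at least $3\Theta/2$ and death at most $e_0/4$.

Suppose instead that the formula is far. By Lemma 12, (i) and (iii), every point with $F\le e_0/2$ lies in an unbounded component of $\{F\le\Theta\}$. A $(d-1)$-cycle in $\{F>\Theta\}$ has mod 2 winding number zero on those components. The $d$-chain that it bounds therefore lies in $\{F>e_0/2\}$. So no point of degree $d-1$ has birth above $\Theta$ and death below $e_0/2$.

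Given a diagram within $o(\Delta)$ of the true one, we distinguish the two cases by testing for a point of degree $d-1$ with birth at least $5\Theta/4$ and death at most $3e_0/8$.

(Step 3: conclusion.) The atoms, masses and thresholds can be computed in polynomial time to any inverse-polynomial precision. This suffices, because $f_P$ is Lipschitz in the atoms and the masses.

Suppose the procedure runs in time $O((nd)^{C_0})$ and $c_n=o((\log n)^{-s})$. Give it $n=\lceil2^{c_0m/(2C_0+2)}\rceil$ draws from $P$. Then $c_n=o(m^{-s})$, and the total time is $O(2^{c_0m})$. This contradicts Gap-ETH and proves (a).

If instead $c_n=O(n^{-\delta})$, take $n=m^{\lceil2s/\delta\rceil}$. The test then runs in polynomial time, and (A5) proves (b). □
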